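\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SR}{C^{\mathrm{SR}}}
\newcommand{\PS}{C^{\mathrm{PS}}}
\newcommand{\RA}{C^{\mathrm{Rand}}}

\title{Selfish Scheduling via Load Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kashaev's bounds for congestion games with the weighted completion time objective. The coordination ratios of Smith's Rule, Proportional Sharing and Rand are at most $4$, $(3+\sqrt5)/2$ and $32/15$. The last bound drops to $2$ if the Smith ratios on each resource are uniform, or if the optimum must also use Rand. All five bounds hold for coarse-correlated equilibria, and we also recover the semidefinite certificates in their original statements.

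The proof represents a job by a step function under the first two policies and by a decaying exponential under Rand. Every bound then comes from completing the same square. It needs no duality, no Hilbert matrix and no integrality assumption on the Smith ratios.

Adding a second square lowers the general bound for Rand from $32/15\approx2.133$ to $576/275\approx2.095$.
\end{abstract}

\section{Introduction}

The price of anarchy \cite{KP} measures how much worse an equilibrium of a game can be than a centrally chosen optimum. One way to bound it is a smoothness argument \cite{Rou}, which sums the equilibrium conditions over deviations to an optimal solution. Another is to turn the equilibrium into a dual solution of a convex relaxation \cite{KM}.

We consider congestion games in which each player selects a set of resources, such as a path in a network, and pays the sum of its completion times on them. Each resource schedules its users by a local policy, called a \emph{coordination mechanism} \cite{CKN}. When every strategy is a single resource, this is the scheduling game $R||\sum w_jC_j$.

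For that scheduling game, Cole, Correa, Gkatzelis, Mirrokni and Olver \cite{Cole} proved coordination ratio bounds of $4$ for \emph{Smith's Rule}, $(3+\sqrt5)/2$ for \emph{Proportional Sharing} and $32/15$ for \emph{Rand}. The main result of Kashaev \cite{Kas} extends these bounds to congestion games and adds two bounds of $2$ for \emph{Rand}. Its proof derives the dual of a semidefinite relaxation and fits a dual solution for each bound.

Both proofs build a separate inner product space for \emph{Rand}. They assume that the Smith ratios are integers, use these integers as coordinates, and rely on the positive definiteness of the matrix $(rs/(r+s))_{r,s}$, a rescaled Hilbert matrix. This construction can be replaced by the second of the following two identities, valid for all real $r,s>0$:
\begin{equation}\label{eq:integrals}
\int_0^\infty \one_{\{t<r\}}\,\one_{\{t<s\}}\,dt=\min\{r,s\},
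\qquad
\int_0^\infty \exp(-t/r)\exp(-t/s)\,dt=\frac{rs}{r+s}.
\end{equation}
They show that, under all three policies, the weighted delay that one job causes another is at most the integral of a product of two functions, one for each job. Adding up these functions gives a load, and the three games can then be analyzed together like a linear congestion game.

\subsection*{Our contributions}

We prove the five bounds of \cite{Kas} for coarse-correlated equilibria (Theorems~\ref{thm:sr}--\ref{thm:rand}). They follow from one inequality with a free parameter $\tau$, and each bound only requires choosing $\tau$. Compared with \cite{Kas}, this removes the relaxation, the computation of its dual, the conversions between inner product spaces and the separate argument for coarse-correlated equilibria. Compared with both \cite{Cole} and \cite{Kas}, it removes the special construction for \emph{Rand}. No outside result is used.

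The theorems in \cite{Kas} also assert that a certain semidefinite program has a solution of large value. Our ratio bounds do not depend on this assertion, but we prove it too, by one verification for all five cases.

Finally, the exponential representation gives a coordination ratio of at most $576/275\approx2.095$ for \emph{Rand} (Theorem~\ref{thm:better}). We are not aware of an earlier bound below $32/15$ for general instances, even on unrelated machines.

\subsection*{Further related work}

The step functions and the plan of the argument, which is to sum the equilibrium conditions and bound the resulting inner product, are due to \cite{Cole}. For \emph{Smith's Rule} and \emph{Proportional Sharing} on unrelated machines, our argument specializes to theirs. The saving is that the same lines now cover \emph{Rand} and arbitrary strategy sets. The termwise use of $rs/(r+s)\le\min\{r,s\}$ follows \cite{Kas}, and our certificates are the fittings of \cite{Kas} written in one space with one parameter. The second integral in \eqref{eq:integrals} is the classical way to write a Cauchy matrix as a Gram matrix; see \cite{Bha}.

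Quadratic inequalities on resource loads are the standard tool for affine congestion games \cite{AAE,CK}. Completing a square in this way gives the bound of $4$ in \cite{RST} for congestion games with priority lists, where processing times are proportional to weights. Our treatment of coarse-correlated equilibria is the averaging argument of \cite{Rou}.

\section{Preliminaries}

\paragraph{Congestion model.} There are finite sets $N$ of players and $E$ of resources. Player $j$ has a weight $w_j>0$, a nonempty strategy set $\mathcal S_j\subseteq2^E$, and a finite processing time $p_{ej}\ge0$ on each resource $e$ that it can use. Its \emph{Smith ratio} there is $\delta_{ej}=p_{ej}/w_j$.\footnote{A player of weight zero is served last and adds nothing to the social cost. It can be deleted, with its variables in \eqref{eq:sdp} set to zero.} A \emph{profile} $x$ consists of a strategy $x_j\in\mathcal S_j$ for each player, and $N_e(x)=\{j:e\in x_j\}$ is the set of users of $e$. We write
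\[
\eta_{ij}=\sum_{e\in i}w_jp_{ej}\quad(i\in\mathcal S_j),
\qquad
\eta(x)=\sum_{j\in N}\eta_{x_jj}.
\]
For players $j,k$ that can both use $e$, possibly with $j=k$, let
\[
m_e(j,k)=w_jw_k\min\{\delta_{ej},\delta_{ek}\},
\qquad
h_e(j,k)=w_jw_k\,\frac{\delta_{ej}\delta_{ek}}{\delta_{ej}+\delta_{ek}},
\]
where $0/0=0$. Inequalities between such arrays are meant entrywise. In particular, $0\le h\le m$.

\paragraph{Coordination mechanisms.} The expected weighted completion time of player $j$ is
\begin{equation}\label{eq:cost}
c_j(x)=\sum_{e\in x_j}\Big(w_jp_{ej}+\sum_{k\in N_e(x)\setminus\{j\}}d_e(j,k)\Big),
\end{equation}
where $d_e(j,k)$ is $w_j$ times the expected time that $e$ spends on $k$ before finishing $j$.
\begin{itemize}
\item \emph{Smith's Rule} serves the users in a fixed order $\prec_e$ of nondecreasing Smith ratio. Here $d_e(j,k)=m_e(j,k)\one_{\{k\prec_ej\}}$.
\item \emph{Proportional Sharing} serves all unfinished users at rates proportional to their weights. Here $d=m$.
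\item \emph{Rand} uses a random order in which $k$ precedes $j$ with probability $\delta_{ej}/(\delta_{ej}+\delta_{ek})$. Here $d=h$.
\end{itemize}
The social cost under the policy in use is $C(x)=\sum_jc_j(x)$. For a symmetric array $a$, let $a[x]$ be the sum of $a_e(j,k)$ over all resources $e$ and all unordered pairs of distinct players $j,k\in N_e(x)$. The three social costs are then
\begin{equation}\label{eq:social}
\SR(x)=\eta(x)+m[x],\qquad
\PS(x)=\eta(x)+2m[x],\qquad
\RA(x)=\eta(x)+2h[x].
\end{equation}

\paragraph{Equilibria.} A random profile $x$ is a \emph{coarse-correlated equilibrium} if
\begin{equation}\label{eq:cce}
\Ex\,c_j(x)\le\Ex\,c_j(x_{-j},i)\qquad\forall j\in N,\ i\in\mathcal S_j,
\end{equation}
where $(x_{-j},i)$ is $x$ with $x_j$ replaced by $i$. Pure and mixed Nash equilibria are special cases.

\paragraph{Coordination ratio and price of anarchy.} We compare $\Ex\,C(x)$ with the minimum of a \emph{benchmark} $B(z)=\eta(z)+b[z]$ over all profiles $z$. The coordination ratio is the worst such ratio for $B=\SR$, that is, for $b=m$. This benchmark is the cost of scheduling $z$ optimally \cite{Smi}. The price of anarchy instead takes $B=C$, which for \emph{Rand} means $b=2h$.

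\paragraph{Certificates.} The statements in \cite{Kas} refer to the following program over reals $y_j$ and Euclidean vectors $v_0,v_{ij}$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\quad&\sum_{j\in N}y_j-\tfrac12\|v_0\|^2\\
\text{s.t.}\quad&y_j\le\eta_{ij}-\tfrac12\|v_{ij}\|^2+\langle v_0,v_{ij}\rangle&&\forall j\in N,\ i\in\mathcal S_j,\\
&\langle v_{ij},v_{i'k}\rangle\le\sum_{e\in i\cap i'}b_e(j,k)&&\forall(i,j)\ne(i',k).
\end{aligned}
\end{equation}
It is called \emph{(SDP-SR)} when $b=m$ and \emph{(SDP-RAND)} when $b=2h$.

\paragraph{Outline of the paper.} Section~\ref{sec:load} gives the common argument, and Section~\ref{sec:policies} completes the proof by substituting constants. Section~\ref{sec:better} improves the bound for \emph{Rand}. Appendix~\ref{sec:algo} applies the same square to local search and to the online greedy algorithm.

\section{The load functions}\label{sec:load}

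\subsection{Completing the square}

Fix one of the three policies. Define functions $f_{ej}$ on $[0,\infty)$, an array $K$ and a number $\gamma$ as follows, with $f_{ej}=0$ when $\delta_{ej}=0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
Policy & $f_{ej}(t)$ & $K$ & $\gamma$\\ \hline
\emph{Smith's Rule}, \emph{Proportional Sharing} & $w_j\one_{\{t<\delta_{ej}\}}$ & $m$ & $1$\\
\emph{Rand} & $w_j\exp(-t/\delta_{ej})$ & $h$ & $1/2$
\end{tabular}
\end{center}
In every case $d\le K$ and $K_e(j,j)=\gamma w_jp_{ej}$, and \eqref{eq:integrals} gives $\int_0^\infty f_{ej}f_{ek}\,dt=K_e(j,k)$.

For functions on $E\times[0,\infty)$, write $\langle F,G\rangle=\sum_e\int_0^\infty F(e,t)G(e,t)\,dt$ and $\|F\|^2=\langle F,F\rangle$. The \emph{loads} of a strategy $i\in\mathcal S_j$ and of a profile $x$ are
\[
u_{ij}(e,t)=\one_{\{e\in i\}}f_{ej}(t),
\qquad
\ell(x)=\sum_{j\in N}u_{x_jj}.
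\]
Expanding the products gives
\begin{equation}\label{eq:gram}
\langle u_{ij},u_{i'k}\rangle=\sum_{e\in i\cap i'}K_e(j,k),
\qquad
\|u_{ij}\|^2=\gamma\eta_{ij},
\qquad
\|\ell(x)\|^2=\gamma\eta(x)+2K[x].
\end{equation}

\begin{lemma}\label{lem:square}
For every coarse-correlated equilibrium $x$, every fixed profile $z$ and every $\tau>0$,
\[
\Ex\,C(x)\le\eta(z)+\tau\|\ell(z)\|^2+\frac1{4\tau}\,\Ex\|\ell(x)\|^2.
\]
\end{lemma}

\begin{proof}
Since $d\le K$ and $K_e(j,j)\ge0$, formula \eqref{eq:cost} gives
\begin{equation}\label{eq:dev}
c_j(x_{-j},i)\le\eta_{ij}+\sum_{e\in i}\sum_{k\in N_e(x)}K_e(j,k)=\eta_{ij}+\langle u_{ij},\ell(x)\rangle.
\end{equation}
Take $i=z_j$, apply \eqref{eq:cce} and sum over $j$ to get $\Ex\,C(x)\le\eta(z)+\Ex\langle\ell(z),\ell(x)\rangle$. The claim follows from
\begin{equation}\label{eq:square}
\langle\ell(z),\ell(x)\rangle\le\tau\|\ell(z)\|^2+\frac1{4\tau}\|\ell(x)\|^2,
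\end{equation}
which is a rearrangement of $\|2\tau\ell(z)-\ell(x)\|^2\ge0$.
\end{proof}

\subsection{From loads to costs}

\begin{lemma}\label{lem:main}
Let $4\tau>\theta>0$ and $\lambda=1+\gamma\tau$. Suppose that
\[
\|\ell(z)\|^2\le\theta\,C(z)\ \text{ for every profile }z,
\qquad\text{and}\qquad
2\tau K\le\lambda b.
\]
Put $\rho=\lambda/(1-\frac{\theta}{4\tau})$. Then every coarse-correlated equilibrium $x$ satisfies $\Ex\,C(x)\le\rho\min_zB(z)$. Moreover, \eqref{eq:sdp} has a feasible solution of value at least $\Ex\,C(x)/\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:gram}, we have $\eta(z)+\tau\|\ell(z)\|^2=\lambda\eta(z)+2\tau K[z]\le\lambda B(z)$. Lemma~\ref{lem:square} therefore gives
\[
\Ex\,C(x)\le\lambda B(z)+\frac\theta{4\tau}\,\Ex\,C(x),
\]
which is the first claim.

For the certificate, take
\[
y_j=\frac{\Ex\,c_j(x)}{\lambda},
\qquad
v_{ij}=\sqrt{\frac{2\tau}{\lambda}}\;u_{ij},
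\qquad
v_0=\frac{\Ex\,\ell(x)}{\sqrt{2\tau\lambda}}.
\]
These vectors lie in the span of the finitely many $u_{ij}$, which is a Euclidean space. As $\eta_{ij}-\frac12\|v_{ij}\|^2=\eta_{ij}/\lambda$, the first constraint reads $\Ex\,c_j(x)\le\eta_{ij}+\langle u_{ij},\Ex\,\ell(x)\rangle$, and it holds by \eqref{eq:cce} and \eqref{eq:dev}. The second holds by \eqref{eq:gram} and $2\tau K\le\lambda b$. Finally, $\|\Ex\,\ell(x)\|^2\le\Ex\|\ell(x)\|^2\le\theta\,\Ex\,C(x)$, so the value is
\[
\frac1\lambda\Big(\Ex\,C(x)-\frac{\|\Ex\,\ell(x)\|^2}{4\tau}\Big)\ge\frac{\Ex\,C(x)}{\rho}.\qedhere
\]
\end{proof}

\section{Congestion games with coordination mechanisms}\label{sec:policies}

In each theorem, $x$ is an arbitrary coarse-correlated equilibrium of the game in which all resources use the named policy. Each proof applies Lemma~\ref{lem:main}, with $\theta$ read off from \eqref{eq:social} and \eqref{eq:gram}.

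\subsection{Smith's Rule}

\begin{theorem}\label{thm:sr}
Under Smith's Rule, the coordination ratio and the price of anarchy are at most $4$, and (SDP-SR) has a feasible solution of value at least $\frac14\Ex\,C(x)$.
\end{theorem}

\begin{remark}
The constant $4$ cannot be lowered \cite{CQ}.
\end{remark}

\begin{proof}
Here $K=b=m$ and $\|\ell(z)\|^2=\eta(z)+2m[z]\le2C(z)$. Take $\theta=2$ and $\tau=1$. Then $2\tau=\lambda=2$ and $\rho=2/(1-\frac12)=4$.
\end{proof}

\subsection{The Proportional Sharing policy}

\begin{theorem}\label{thm:ps}
Under Proportional Sharing, the coordination ratio is at most $(3+\sqrt5)/2$, and (SDP-SR) has a feasible solution of value at least $\frac{2}{3+\sqrt5}\Ex\,C(x)$.
\end{theorem}

\begin{remark}
This constant is also optimal, by a construction of \cite{CFK}; see \cite{Cole}.
\end{remark}

\begin{proof}
Here $K=b=m$ and $\|\ell(z)\|^2=C(z)$. Take $\theta=1$ and $\tau=(1+\sqrt5)/4<1$. Then $2\tau\le1+\tau=\lambda$. Since $1/(4\tau)=(\sqrt5-1)/4$, we get $\rho=(5+\sqrt5)/(5-\sqrt5)=(3+\sqrt5)/2$.
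\end{proof}

\subsection{The Rand policy}

\begin{theorem}\label{thm:rand}
The following hold under Rand.
\begin{enumerate}
\item[(a)] The coordination ratio is at most $32/15$, and (SDP-SR) has a feasible solution of value at least $\frac{15}{32}\Ex\,C(x)$.
\item[(b)] The price of anarchy is at most $2$, and (SDP-RAND) has a feasible solution of value at least $\frac12\Ex\,C(x)$.
\item[(c)] Suppose that, on each resource, all players that can use it have the same Smith ratio. Then the coordination ratio is at most $2$, and (SDP-SR) has a feasible solution of value at least $\frac12\Ex\,C(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $K=h$ and $\|\ell(z)\|^2=\frac12\eta(z)+2h[z]\le C(z)$, so we take $\theta=1$.

For (a), $b=m\ge K$. With $\tau=\frac23$ we have $2\tau=\lambda=\frac43$ and $\rho=\frac43/(1-\frac38)=\frac{32}{15}$.

For (b), $b=2K$. With $\tau=1$ we have $\lambda=\frac32$, so $2\tau K=b\le\lambda b$ and $\rho=\frac32/(1-\frac14)=2$.

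Under the assumption of (c) we have $m=2h$, so (c) is the same statement as (b).
\end{proof}

This completes the proof of the five bounds of \cite{Kas} and of their certificates.

\section{An improved bound for Rand}\label{sec:better}

The estimate $h\le m$ used above is nearly tight only for two players with very different Smith ratios. We can gain by adding a square in which such pairs contribute negatively.

\begin{theorem}\label{thm:better}
Under Rand, every coarse-correlated equilibrium $x$ satisfies
\[
\Ex\,C(x)\le\frac{576}{275}\,\min_z\SR(z).
\]
\end{theorem}

\begin{remark}
The added square is $\int(\ell+2t\,\partial_t\ell)^2\,dt$, familiar from proofs of Hardy's inequality \cite{HLP}. A different comparison of $h$ and $m$, due to Chung, Hajela and Seymour \cite{CHS}, is used in \cite{Cole} to obtain the ratio $\pi/2$ when $\eta$ is negligible.
\end{remark}

\begin{proof}
Let $g_{ej}(t)=(1-2t/\delta_{ej})f_{ej}(t)$, with $g_{ej}=0$ when $\delta_{ej}=0$. Consider players $j,k$ with $r=\delta_{ej}\le s=\delta_{ek}$. If $r>0$, put $q=s/(r+s)$ and $H=rs/(r+s)=rq$. Using $1/r+1/s=1/H$ and $\int_0^\infty t^n\exp(-t/H)\,dt=n!\,H^{n+1}$, we get
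\begin{align*}
\int_0^\infty\big(9f_{ej}f_{ek}+g_{ej}g_{ek}\big)\,dt
&=w_jw_k\int_0^\infty\Big(10-\frac{2t}{H}+\frac{4t^2}{rs}\Big)\exp(-t/H)\,dt\\
&=8w_jw_kH\Big(1+\frac{H^2}{rs}\Big)
=8\,m_e(j,k)\,(q+q^2-q^3).
\end{align*}
This is at most $8m_e(j,k)$, because $q+q^2-q^3=1-(1-q)(1-q^2)\le1$. For $j=k$ we have $q=\frac12$, and the integral equals $5w_jp_{ej}$. Both conclusions are trivial if $r=0$. Summing over all $e$ and all ordered pairs $j,k\in N_e(z)$ gives
\[
9\|\ell(z)\|^2\le9\|\ell(z)\|^2+\sum_{e\in E}\int_0^\infty\Big(\sum_{j\in N_e(z)}g_{ej}\Big)^2dt\le5\eta(z)+16m[z].
\]
Lemma~\ref{lem:square} with $\tau=9/11$, together with $\|\ell(x)\|^2\le C(x)$, now yields
\[
\Ex\,C(x)\le\frac{16}{11}\,\SR(z)+\frac{11}{36}\,\Ex\,C(x).
\]
The resulting ratio is $\frac{16}{11}\cdot\frac{36}{25}=\frac{576}{275}$.
\end{proof}

\section{Concluding remarks}

The three coordination ratios in Section~\ref{sec:policies} differ only through two numbers. Passing from \emph{Smith's Rule} to \emph{Proportional Sharing} halves $\theta$, because both players of a pair now pay for their interaction. Passing on to \emph{Rand} halves $\gamma$, because an exponential has half the squared norm of the step function with the same height and area. We do not determine the exact coordination ratio of \emph{Rand}, which lies between the lower bound $5/3$ of \cite{Cole} and $576/275$.

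\appendix
\section{Analyzing local search and online algorithms}\label{sec:algo}

The following guarantees were proved for $R||\sum w_jC_j$ in \cite{CM}, \cite{CGV} and \cite{GMUX}, respectively, and rederived by dual fitting in \cite{Kas}. We prove the ratios only and do not discuss running times. Throughout, $C=\SR$ and the loads are built from step functions.

\begin{theorem}
Let $x$ be a profile in the congestion model, and let $z$ minimize $C$.
\begin{enumerate}
\item[(a)] If no change of one player's strategy lowers $C$, then $C(x)\le\frac{3+\sqrt5}{2}\,C(z)$.
\item[(b)] Let $\omega=4/(9-\sqrt5)=(9+\sqrt5)/19$. If no player can lower its cost \eqref{eq:cost}, computed with $d=\omega m$, by changing its strategy, then $C(x)\le\frac{5+\sqrt5}{4}\,C(z)$.
\item[(c)] If $x$ is built by taking the players in any order and irrevocably giving each a strategy that increases $C$ least, then $C(x)\le4\,C(z)$.
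\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:gram}, $\eta(x)+\|\ell(x)\|^2=2C(x)$, and $\eta(z)+s\|\ell(z)\|^2\le(1+s)C(z)$ for $0\le s\le1$.

(a) The terms of $C$ that involve $j$ add up to the cost of $j$ under \emph{Proportional Sharing}. So $x$ is a pure equilibrium of that game, and the claim follows from Theorem~\ref{thm:ps} and $C(x)\le\PS(x)$.

(b) Summing the deviations to $z$, as in Lemma~\ref{lem:square}, gives
\[
(1-\omega)\eta(x)+\omega\|\ell(x)\|^2\le\eta(z)+\omega\langle\ell(z),\ell(x)\rangle.
\]
Apply \eqref{eq:square} with $\tau=(1+\sqrt5)/4$, for which $\omega(1-\frac1{4\tau})=1-\omega$ and $\omega\tau\le1$. We obtain $2(1-\omega)C(x)\le(1+\omega\tau)C(z)$, and $\frac{1+\omega\tau}{2(1-\omega)}=\frac{5}{5-\sqrt5}=\frac{5+\sqrt5}{4}$.

(c) The increase caused by $j$ is at most the increase that $z_j$ would have caused. This is at most $\eta_{z_jj}+\langle u_{z_jj},\ell(x)\rangle$, since the earlier players keep their strategies. Summing and applying \eqref{eq:square} with $\tau=1$ gives $C(x)\le2C(z)+\frac12C(x)$.
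\end{proof}

\end{document}
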